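# Breaking Frequency Symmetry: Why Muon-C Outruns the Exact Convolution Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muon variants for convolutional kernels aim at one ideal update, the linear minimization oracle of the convolution-operator norm. We prove that this ideal is slower than its approximation Muon-C by an unbounded factor. Let $\kappa$ be the condition number of the spatial covariance of the input patches. For smooth nonconvex losses, symmetric gradient noise, and rough but strongly correlated images, Muon-C makes the whitened gradient small with a number of samples independent of $\kappa$. The exact oracle, unfolded Muon, spatial-block Muon, and cropped full-grid Muon all need $\kappa$ times more in the worst case, up to logarithms, at any fixed momentum and under every step-size schedule. On a least-squares problem with bounded steps, the gap is $O(\log\kappa)$ iterations against $\kappa^{\Omega(1)}$. The cause is a symmetry that critical sampling breaks: every geometry invariant under frequency shifts pays a power of $\kappa$ on every stationary input. Finally, exactly one block geometry avoids this cost on all low-pass spectra. It polarizes discrete Legendre coefficients, and for $3\times3$ kernels on smooth images it improves on Muon-C by a factor $\sqrt\kappa$.

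**Keywords:** Muon, Convolutional kernels, Sample complexity, Lower bounds, Fourier analysis.

## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix along the polar factor of its momentum. This direction optimizes the linearized loss over a spectral-norm ball (Bernstein and Newhouse, 2024; Pethick et al., 2025), which suggests a recipe for other layers: find the operator norm of the layer and approximate its oracle. Qing and Li (2026) follow this recipe for convolution. Their optimizer, Muon-C, polarizes one channel matrix at each point of a kernel-sized Fourier grid. For $3\times3$ kernels it approximates the exact oracle within a factor $25/9$, against $3$ for unfolded Muon and $9$ for the spatial-block variant Muon-S.

These factors, however, do not track the experiments. After 40k iterations, Qing and Li report FID 9.87 for Muon-C, 22.26 for unfolded Muon, and 22.28 for Muon-S. Similar factors thus give very different results, and very different factors give the same result. Boissin et al. (2026) orthogonalize the convolution operator more faithfully and find no consistent gain over unfolding. Qing and Li leave open when better alignment with the operator oracle produces faster convergence.

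We study this question for spatially correlated inputs. A kernel gradient inherits the correlation of the input patches, so its noise is much larger along the averaging filter than along edge filters. A normalized update can let this large noise hide a small signal. We show that such masking is forced whenever a geometry treats all frequencies alike, as the operator norm does. Muon-C escapes because its grid singles out frequency zero and places every other sample at a zero of the averaging filter.

We make four contributions.

- We prove that every geometry invariant under frequency shifts, including the exact oracle, has sample complexity polynomial in $\kappa$ for every stationary covariance (Theorem 3).
- We bound the complexity of every block geometry by a preconditioned condition number, and obtain tight rates on standard image models (Theorems 4 and 5).
- We identify the unique block geometry whose complexity is independent of $\kappa$ on all low-pass inputs (Theorem 6).
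- We show that the separation is exponential on a least-squares problem, and that masking persists under full-rank Gaussian noise (Theorem 7 and Proposition 8).

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 gives the obstruction, and Section 5 shows how blocks overcome it. Section 6 treats two concrete instances, and Section 7 states the limitations. All proofs are in the Appendix.

## 2 Related Work

*Muon for convolution and tensors.* The geometries we compare come from Jordan et al. (2024), Bernstein and Newhouse (2025), and Qing and Li (2026). Tang et al. (2026) polarize tensor slices after a general unitary transform. The comparisons in the last two works rest on norm equivalence, which at a fixed kernel size can separate methods only by a constant. Gonon et al. (2026) show on quadratics that an inexact polar step can help. Our separation concerns exact oracles of different norms.

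*Transform-domain optimization.* Normalizing in a decorrelating basis is classical in adaptive filtering (Narayan et al., 1983). The closest recent work is Ding et al. (2026), who train kernels with coordinate-wise optimizers in bases that isolate the mean. They show that the discrete cosine transform (DCT) uniquely diagonalizes second moments that are stationary with mirrored boundaries. Patches cut from a stationary image have Toeplitz covariance instead. For these, we show that the DCT is not uniformly adequate beyond $3\times3$. Discrete orthogonal polynomials are known to arise as limiting eigenvectors of smooth kernel matrices (Barthelmé and Usevich, 2021). We need an estimate that is uniform over all low-pass spectra.

*Noise and lower bounds.* Bernstein et al. (2018) observe that sign descent benefits from concentrated noise and from symmetric noise. Theorem 4 develops these ideas for matrix blocks, under a matrix variance bound like that of An et al. (2025). Chen et al. (2026) study Muon's mean response to structured noise. Our hard function is built around a predictable trajectory, in the spirit of Drori and Shamir (2020). The orthogonality of gradients to symmetry orbits is familiar for losses (Kunin et al., 2021). We apply it to the optimizer's norm.

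## 3 Muon Geometries under Correlated Noise

We first fix notation. Let $k\ge2$, $\Omega=\{0,\dots,k-1\}^2$, and $n=k^2$. A kernel $W$ has taps $W_u\in\mathbb R^{C_{\rm out}\times C_{\rm in}}$ for $u\in\Omega$. Its unfolding $B_W$ concatenates the taps horizontally, and $\|W\|_1$ is the nuclear norm of $B_W$. Set
$$A_W(\theta)=\sum_uW_ue^{-i\langle u,\theta\rangle},\qquad \|W\|_{\rm conv}=\sup_\theta\|A_W(\theta)\|_{\rm op}.$$
Then $\|B_W\|_{\rm op}\le\|W\|_{\rm conv}\le k\|B_W\|_{\rm op}$ (Qing and Li, 2026). A matrix $R\in\mathbb C^{n\times n}$ acts on the tap index, and $\|RW\|_1\le\|R\|_{\rm op}\|W\|_1$.

For $x\in\mathbb C^\Omega$, write $|x|$ for the Euclidean norm, $\hat x(\theta)=\sum_ux_ue^{-i\langle u,\theta\rangle}$, and $u_1x$ for the entrywise product with the first coordinate. The kernel $x\otimes X$ has taps $x_uX$. The projection onto the constant vector $\mathbf 1$ is $\Pi$, and $\Pi^\perp=I-\Pi$.

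The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $k$, the geometry, and the fixed constants of a covariance model. Outside Section 6 they do not depend on the channel counts. For matrices they refer to the positive semidefinite order.

**Geometries.** We describe an optimizer by the dual of its trust norm. A *geometry* is a norm $N$, defined for all channel counts, such that
$$N(M)\asymp\|M\|_1,\qquad N(M\oplus M')=N(M)+N(M'),\tag{1}$$
where $\oplus$ is the direct sum over channels. Its *oracle* is any measurable choice $\mathcal U(M)\in\partial N(M)$, that is, a maximizer of $\langle M,U\rangle$ over the trust ball. We use three kinds of example.

- The *exact* geometry is $N(M)=\max\{\langle M,U\rangle:\|U\|_{\rm conv}\le1\}$.
- The *cropped* geometry is the average over $\theta$ of the nuclear norm of $A_M(\theta)$. Its oracle polarizes every frequency and crops to $\Omega$.
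- A *block geometry* is $N(M)=\sum_j\|P_jM\|_1$, where the $P_j$ are nonzero orthogonal projections on $\mathbb C^\Omega$ that sum to $I$ and are permuted by complex conjugation. Its standard oracle is $\sum_j\operatorname{polar}(P_jM)$, with each term polarized in unfolded form. One block gives unfolded Muon, the coordinate lines give Muon-S, and the Fourier lines give Muon-C.

**Problems.** A *stationary covariance* is a real positive definite matrix $K$ whose entries $K_{uv}$ depend only on $u-v$. We normalize it so that $\lambda_{\min}(K)=1$ and $\lambda_{\max}(K)=\kappa$. A problem consists of a loss with
$$f(0)-\inf f\le\Delta,\qquad\|\nabla f(W)-\nabla f(W')\|_1\le L\|W-W'\|_{\rm conv},$$
and sample gradients $\nabla f(W)+\xi$. The noise terms are i.i.d. and symmetric, and for some $\Sigma\succeq0$,
$$\mathbb E[B_\xi^\top B_\xi]\preceq K\otimes\Sigma,\qquad\operatorname{tr}\Sigma^{1/2}\le\sigma.$$
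This models noise that inherits the spatial covariance of the patches and has arbitrary channel structure.

We measure stationarity by the whitened norm $|G|_K=\|K^{-1/2}G\|_1$. It is the largest first-order decrease available from an update whose output covariance, on patches with covariance $K\otimes I$, has spectral norm at most one.

**Methods.** Starting from $W_1=0$, the method takes steps
$$W_{t+1}=W_t-\eta_t\,\mathcal U(M_t),\qquad M_t=\sum_{s\le t}w_{ts}G_s.$$
Here $G_s$ averages $b$ samples at $W_s$, and $\eta_t\ge0$ is any preset schedule. The weights are those of ordinary or Nesterov momentum with coefficient $\beta\in[0,1)$, rescaled to sum to one. Summing geometric series gives
$$\sum_sw_{ts}^2\ge\frac{1-\beta}2,\qquad\sum_{s\le t-\tau}w_{ts}\le\beta^\tau,\qquad w_{tt}\ge\frac1t.\tag{2}$$

Let $\mathcal S_\beta$ be the least sample count $bT$ for which some schedule achieves $\min_{t\le T}|\nabla f(W_t)|_K\le\epsilon$ with probability at least $1/2$ on every problem. In Sections 4 and 5 we assume $C_{\rm in},C_{\rm out}\ge3$, $\epsilon\le\sigma$, and $\epsilon^2\le cL\Delta$ for a small constant $c$. Put
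$$Q=\frac{L\Delta\sigma^2}{\epsilon^4},\qquad\ell=\log\Bigl(e+\frac{\kappa\sigma}\epsilon\Bigr).$$
The quantity $Q$ is the usual rate for uncorrelated inputs. We say that the *overhead is at most* $X$ if
$$\mathcal S_0\lesssim XQ\qquad\text{and}\qquad\mathcal S_\beta\lesssim\frac{XQ\ell}{1-\beta}\quad\text{for all }\beta.$$
The *overhead is at least* $X$ if
$$\mathcal S_\beta\gtrsim\max\Bigl\{\frac{(1-\beta)XQ}{\ell^2},\ \frac{\sqrt{XQ}}\ell\Bigr\}\quad\text{for all }\beta.\tag{3}$$
At fixed momentum the two notions match up to logarithms. The second term in (3) shows that tuning the momentum cannot remove a polynomial overhead.

## 4 From Frequency Symmetry to Slow Convergence

The obstruction has two parts. We first show that a direction in which $N$ is flat forces slow convergence. We then show that frequency symmetry always supplies such a direction.

### 4.1 Flat Directions Let Noise Mask the Signal

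Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. A complex filter $z\in\mathbb C^\Omega$ defines the real two-channel kernel
$$[z]=\operatorname{Re}z\otimes I_2+\operatorname{Im}z\otimes J.$$
Call real vectors $(x,y)$ an *$a$-masking pair* if $x^\top K^{-1}x\le1$, $y^\top K^{-1}y=1$, and
$$N([x+ity])\le N([x])+at^2\qquad\text{for all }t\in\mathbb R.\tag{4}$$
Here $x$ is an admissible noise direction and $y$ is a signal of unit whitened size. When $a$ is small, the oracle barely responds to $y$ in the presence of $x$.

**Proposition 1 (Masking bounds the complexity).** *Suppose a geometry has an $a$-masking pair with $a\ge1/\kappa$, and $\epsilon^2|y|^2\le cL\Delta$. Then its overhead is at least $a^{-2}$.*

### 4.2 Operator Alignment Creates Flat Directions

Multiplying the taps of a filter by $e^{i\langle u,\omega\rangle}$ shifts its frequency response by $\omega$. Call a geometry *frequency symmetric* if this operation preserves $N([z])$ for all $z$ and $\omega$.

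**Proposition 2 (Symmetric geometries).** *The exact, cropped, unfolded, and Muon-S geometries are frequency symmetric. Every frequency-symmetric geometry satisfies*
$$N([x+it\,u_jx])\le N([x])+C|x|t^2\qquad(x\in\mathbb R^\Omega,\ t\in\mathbb R,\ j=1,2).\tag{5}$$

Noise along a filter $x$ therefore masks the filter $u_jx$. In particular, noise along the averaging filter masks an edge detector. Call $K$ *mean dominated* if $K\asymp\kappa\Pi+\Pi^\perp$.

**Theorem 3 (Symmetry obstruction).** *Let $N$ be frequency symmetric, and let $\kappa$ be sufficiently large.*

1. *If $K$ is mean dominated, the overhead is at least $\kappa$.*
2. *For every stationary covariance $K$, the overhead is at least $\kappa^{1/(4^{k-1}-1)}$ whenever $\epsilon^2\le cL\Delta/\kappa$.*

Theorem 4 below shows that no geometry has overhead above $\kappa$. On mean-dominated inputs, the exact oracle is thus as slow as a geometry can be, although smoothness is measured in its own norm.

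## 5 Block Geometries That Break the Symmetry

We next give a general upper bound for block geometries, evaluate it on a standard image model, and determine which blocks work for all low-pass inputs.

### 5.1 Blocks Act as a Preconditioner

For a block geometry, define
$$d_j=\|P_jKP_j\|_{\rm op},\qquad D=\sum_jd_jP_j,\qquad\chi=\lambda_{\max}(K^{-1/2}DK^{-1/2}).$$
Always $1\le\chi\le\kappa$. For Muon-C, $D$ is the two-level version of the circulant preconditioner of Chan (1988). The optimizer never estimates $D$.

**Theorem 4 (Upper bound).** *A block geometry has overhead at most $\chi$. Every geometry has overhead at most $\kappa$.*

### 5.2 Tight Rates on Rough and Smooth Images

Consider the powered-exponential model
$$K_{uv}\propto\exp\bigl(-(h|u-v|)^\alpha\bigr),\qquad0<\alpha\le2,\tag{6}$$
where $1/h$ is the correlation length in pixels. The image is *rough* when $\alpha<2$ and *smooth* when $\alpha=2$.

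**Theorem 5 (Comparison of geometries).** *Fix $\alpha$ and let $h$ be small. In the rough case, $K$ is mean dominated and $\kappa\asymp h^{-\alpha}$. In the smooth case, $\kappa\asymp h^{-4(k-1)}$. The overheads are those of Table 1. Moreover, on mean-dominated inputs a block geometry has overhead $1$ if $\Pi$ is one of its blocks, and overhead $\kappa$ otherwise.*

| Geometry | Rough images | Smooth images |
|---|---|---|
| Unfolded Muon | $\kappa$ | $\kappa$ |
| Muon-S | $\kappa$ | $\kappa$ |
| Cropped full grid | $\kappa$ | between $\kappa/\log^4\kappa$ and $\kappa$ |
| Exact oracle | $\kappa$ | at least $\kappa^{(k-2)/(k-1)}$ |
| Muon-C | $1$ | $\kappa^{(k-2)/(k-1)}$ |
| Muon-L (Section 5.3) | $1$ | $1$ |

*Table 1: Sample overhead. An unqualified entry is both an upper and a lower bound.*

The rough column reproduces the pattern reported by Qing and Li: Muon-S ties with unfolded Muon, and Muon-C beats both.

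### 5.3 Muon-L: The Unique Low-Pass Block Geometry

Let $e_0,\dots,e_{k-1}$ be obtained by orthonormalizing $1,u,\dots,u^{k-1}$ on $\{0,\dots,k-1\}$. These are the discrete Legendre polynomials. *Muon-L* is the block geometry whose blocks are the lines spanned by $e_{pq}=e_p\otimes e_q$. Its direction is
$$\mathcal U(M)=\sum_{p,q}e_{pq}\otimes\operatorname{polar}\Bigl(\sum_ue_{pq}(u)M_u\Bigr).$$
It uses $k^2$ real polar factors, preserves the kernel support, and stores only the momentum. For $k=3$, the basis is proportional to $(1,1,1)$, $(1,0,-1)$, and $(1,-2,1)$.

Call $K$ *low-pass* if $K_{uv}=\int_{\mathbb R^2}e^{i\langle u-v,\theta\rangle}\varphi(\theta)\,d\theta$ for an integrable $\varphi\ge0$ with
$$\varphi(s_1\theta_1,s_2\theta_2)\ge\varphi(\theta_1,\theta_2)\qquad\text{for all }s_1,s_2\in(0,1].$$
This class contains all radially nonincreasing spectra, such as Matérn spectra and regularized power laws. It also contains separable Gauss–Markov images.

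**Theorem 6 (Universality and uniqueness).** *Muon-L has overhead at most $1$, uniformly over all low-pass covariances. Every other block geometry has overhead at least $\kappa^{1/(k-1)}$ along some family of low-pass covariances with $\kappa\to\infty$.*

The Legendre basis agrees with the DCT for $k\le3$ and differs from it for $k\ge4$.

## 6 Is the Gap Only a Worst-Case Effect?

The proof of Proposition 1 uses a nonconvex loss tailored to the schedule, and noise confined to one direction. We now remove each feature in turn. Constants in this section may depend on the channel counts.

**Theorem 7 (Exponential separation on least squares).** *Let $K$ be a rough covariance (6) with $h$ small. Let*
$$f(W)=\tfrac12\langle W-W^\star,K(W-W^\star)\rangle,\qquad\|W^\star\|_F\le1,$$
*and let $G_t=\nabla f(W_t)+\xi_t$ with $\|K^{-1/2}\xi_t\|_F\le\sigma\le1$. Ties in the oracle are broken by least Frobenius norm.*

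1. *There are $\rho<1$ and $C$, independent of $h$ and $\sigma$, such that Muon-C and Muon-L with $\beta=0$ and $\eta_t=\rho^{t-1}$ satisfy*
$$f(W_t)\le C(\kappa\rho^{2t}+\sigma^2).$$
2. *With two input and two output channels, there are $W^\star$ and i.i.d. symmetric noise for which all four geometries of Proposition 2 satisfy*
$$\Pr\Bigl(\min_{t\le T}f(W_t)<\tfrac18\Bigr)\le\frac{CT^4}{\sigma\sqrt\kappa}$$
*for every $\beta$ and every schedule with $\eta_t\le1$.*

For a small fixed $\sigma$, Muon-C reaches loss below $1/8$ in $O(\log\kappa)$ steps. The exact oracle needs $\Omega(\kappa^{1/8})$ steps.

**Proposition 8 (Masking under full-rank noise).** *Let $k=3$ and $K_{uv}\propto e^{-h(|u_1-v_1|+|u_2-v_2|)}$. Let the noise $\xi$ have an independent $\mathcal N(0,K)$ tap vector for each channel pair. Fix $g=y\otimes X$ with $y_u=(u_1-1)(u_2-1)$, and put $r(h)=\mathbb E\langle g,\mathcal U(g+\xi)\rangle$.*

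1. *For Muon-C, $r(h)\ge c\|g\|_1-C$ for all small $h$.*
2. *For the unfolded, Muon-S, and cropped geometries with $C_{\rm out}\le C_{\rm in}$, we have $r(h)\to0$ as $h\to0$, however large $g$ is.*
3. *The same limit holds for the exact oracle on a single channel, as in a depthwise layer.*

## 7 Discussion

Closeness to the operator norm does not determine the convergence rate of a Muon geometry. On rough images, Muon-C is fast, while the more accurate exact oracle and the less accurate unfolding are equally slow. In the models studied here, the rate depends on whether filters with different noise levels are normalized separately. Critical sampling, introduced to preserve the kernel support, achieves this for the mean. Legendre blocks achieve it at every degree of smoothness.

Several limitations remain. Our results concern exact oracles, preset schedules, and no weight decay. Theorem 4 uses symmetric noise and the whitened criterion. Our bounds are tight at fixed momentum, but we do not claim tightness as $\beta\to1$, or for the exponent in Theorem 3(2). For the exact oracle on dense layers, our lower bounds use noise that is degenerate across channels, and the case of channel-white noise is not settled. Finally, we have not tested Muon-L empirically.

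## Appendix A. Proofs

**Proof (Proposition 1).** Fix $\beta$, $b$, $T$, and a schedule that succeed on every problem. Put $m=\min\{T,2/(1-\beta)\}$. By (2) and Cauchy–Schwarz, $\sum_sw_{ts}^2\ge1/m$ for $t\le T$.

*The problem.* Split the channels into a $2\times2$ diagonal block and the complementary diagonal block. In the first, place
$$g=\epsilon[iy],\qquad\xi=\tfrac\sigma2Z[x],\qquad Z\sim\mathcal N(0,1).$$
Then $|g|_K=2\epsilon$. The noise is admissible because $xx^\top\preceq K$. Put $\gamma=N(g)\asymp\epsilon|y|$. In the second block, fix a kernel $V$ with $N(V)=1$.

Let $v_t=\sum_{s<t}\eta_s$ and $\lambda=c_1L$. Choose $\delta\in(0,\gamma]$ with $\delta v_{T+1}\le\Delta/4$. Define $\Phi$ by $\Phi(0)=0$ and
$$\Phi'(v)=-\delta+\min\bigl\{\lambda\operatorname{dist}(v,\{v_1,\dots,v_{T+1}\}),\,2\gamma\bigr\}.$$
The minimum is concave between consecutive nodes, so
$$\Phi(v_{t+1})-\Phi(v_t)\ge-\delta\eta_t+\pi_t,\qquad\pi_t=\min\{\lambda\eta_t^2/4,\ \gamma\eta_t\}.$$
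Let $\psi(s)=s$ for $s\ge0$, extended by $\psi'(s)=(1+s/\Delta)_+$ for $s<0$. Set
$$f=\psi\circ F,\qquad F(W)=\Delta/2+\langle g,W\rangle+\Phi(\langle V,W\rangle).$$
Then $f(0)=\Delta/2$ and $f\ge-\Delta/2$. The gradient of $f$ is Lipschitz with constant $O(\lambda+\gamma^2/\Delta)$, which is at most $L$ when $c_1$ and $c$ are small.

*The response to the signal.* The left side of (4) is convex in $t$ and is touched from above at zero by an even parabola. It is therefore minimized at zero. By homogeneity, for real $z\ne0$,
$$|z|N([x])\le N([zx+ity])\le|z|N([x])+at^2/|z|.$$
Hence every $U\in\partial N(z[x]+g)$ satisfies
$$\langle g,U\rangle\le N(z[x]+2g)-N(z[x]+g)\le\min\{\gamma,\,4a\epsilon^2/|z|\}.\tag{7}$$
The noise in $M_t$ is $z_t[x]$, where $z_t$ is centered Gaussian with variance at least $\sigma^2/(4mb)$. Let $Y_t$ be the right side of (7) at $z=z_t$. Since $\mathbb E\min\{A,A'/|Z|\}\lesssim A'\log(e+A/A')$,
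$$\mathbb EY_t\le q:=Ca\epsilon^2\sqrt{mb}\,\ell/\sigma.$$

*The trajectory.* Suppose $F(W_s)\ge0$ and $\langle V,W_s\rangle=v_s$ for all $s\le t$. Every true gradient so far then equals $g\oplus(-\delta V)$, whose whitened norm exceeds $\epsilon$. By (1), the diagonal blocks of $\mathcal U(M_t)$ are subgradients at $z_t[x]+g$ and at $-\delta V$. Thus $\langle V,W_{t+1}\rangle=v_{t+1}$, and
$$F(W_{t+1})\ge\Delta/4+\sum_{s\le t}(\pi_s-\eta_sY_s).$$
Terms with $\pi_s=\gamma\eta_s$ are nonnegative. Let $\mathcal I$ contain the other indices, and put $R_t=\Delta/4+\sum_{s\in\mathcal I,\,s\le t}\lambda\eta_s^2/4$.

Success requires $F$ to become negative. As $R_t$ is nondecreasing, this forces $\sum_{s\in\mathcal I}\eta_sY_s/R_s>1$. Telescoping $1/R_t$ gives $\sum_{s\in\mathcal I}\eta_s^2/R_s^2\le16/(\lambda\Delta)$. By the Markov and Cauchy–Schwarz inequalities,
$$\frac12\le q\sum_{s\in\mathcal I}\frac{\eta_s}{R_s}\le4q\sqrt{\frac T{\lambda\Delta}}.$$
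Therefore $m\,bT\gtrsim Q/(a\ell)^2$. The bounds $m\le2/(1-\beta)$ and $m\le bT$ give the two terms of (3). ∎

**Proof (Proposition 2).** Diagonalizing $J$ turns $[z]$ into $z\oplus\bar z$. Hence
$$\|P[z]\|_1=|Pz|+|P\bar z|,\qquad\|[z]\|_{\rm conv}=\sup_\theta|\hat z(\theta)|.\tag{8}$$
The unfolded, Muon-S, and cropped values of $N([z])$ are thus $2|z|$, $2\sum_u|z_u|$, and twice the mean of $|\hat z|$.

For the exact geometry, averaging $U$ with $JUJ^{-1}$ preserves feasibility and $\langle[z],U\rangle$, and produces a kernel of the form $[w]$. Therefore
$$N([z])=2\max\{\operatorname{Re}z^*w:\ \sup|\hat w|\le1\}.\tag{9}$$
All four expressions are invariant under frequency shifts. Finally, $x+itu_jx$ differs from $e^{itu_j}x$ by a vector of length at most $k^2t^2|x|/2$. Invariance and the triangle inequality give (5). ∎

**Proof (Theorem 3).** Write $\nu(x)=(x^\top K^{-1}x)^{1/2}$. If $x'=u_jx\ne0$, then (5) shows that $(x/\nu(x),\,x'/\nu(x'))$ is a masking pair with
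$$a\lesssim\frac{|x|\,\nu(x)}{\nu(x')^2}.\tag{10}$$

For part 1, take $x=\mathbf 1$. Then $\nu(x)\asymp\kappa^{-1/2}$ and $\nu(x')\asymp1$. Thus $a\lesssim\kappa^{-1/2}$ and $|y|\asymp1$, and Proposition 1 applies.

For part 2, the diagonal entries of $K$ share a value $d\ge\kappa/n$. A sample $x\sim\mathcal N(0,K)$ has $\nu(x)^2>4n$ with probability at most $1/4$. It has a coordinate of modulus below $\sqrt d/(2n)$ with probability at most $1/2$. Since $|x|\le\sqrt\kappa\,\nu(x)$, some $x$ satisfies $\nu(x)\lesssim1$ and $|x_u|\asymp\sqrt\kappa$ for all $u$.

The vectors $u_1^pu_2^qx$ with $0\le p,q<k$ then form a basis in which unit vectors have coefficients $O(\kappa^{-1/2})$. A bottom unit eigenvector of $K$ has $\nu=1$, so some basis vector has $\nu\gtrsim\sqrt\kappa$. Join $x$ to it by a chain $x_0=x,x_1,\dots,x_s$, multiplying by $u_1$ or $u_2$ at each step. For large $\kappa$ we have $1\le s\le2k-2$.

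Put $r_i=\sqrt\kappa/\nu(x_i)$, so that $r_0\gtrsim\sqrt\kappa$ and $r_s\lesssim1$. By (10), some link of the chain is a masking pair with $a\lesssim\omega:=\min_ir_{i+1}^2/r_i$. Iterating $r_i\le r_{i+1}^2/\omega$ gives
$$\sqrt\kappa\lesssim r_0\le r_s^{2^s}\omega^{-(2^s-1)}.$$
Hence $\omega^{-2}\gtrsim\kappa^{1/(4^{k-1}-1)}$. Since $|y|^2\le\kappa$, Proposition 1 applies. ∎

**Proof (Theorem 4).** Let $\zeta$ be symmetric with $\mathbb E[B_\zeta^\top B_\zeta]\preceq K\otimes\Sigma/b$. Define
$$\Gamma(g)=\mathbb EN(g+\zeta)-\mathbb EN(\zeta).$$
Consider first a block geometry. Concavity and monotonicity of $\operatorname{tr}(\cdot)^{1/2}$ give
$$\mathbb E\|P_j\zeta\|_1\le\sigma_j:=\operatorname{rank}(P_j)\,\sigma\sqrt{d_j/b}.$$
The contribution of block $j$ to $\Gamma(g)$ is nonnegative, by symmetry and convexity. By Jensen's inequality it is also at least $\|P_jg\|_1-\sigma_j$. Since $K\succeq I$ and $d_jP_j\preceq\chi K$, we have $\|K^{-1/2}P_j\|_{\rm op}\le\min\{1,\sqrt{\chi/d_j}\}$. Therefore
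$$|g|_K\le\sum_j\Bigl[(\|P_jg\|_1-\sigma_j)_++\sigma_j\sqrt{\chi/d_j}\Bigr]\le\Gamma(g)+n\sigma\sqrt{\chi/b}.\tag{11}$$
For a general geometry, $\Gamma(g)\ge N(g)-\mathbb EN(\zeta)$ gives $|g|_K\lesssim\Gamma(g)+\sigma\sqrt{\kappa/b}$. In that case read $\chi=\kappa$ below.

Use a constant step $\eta$, and write $g_t=\nabla f(W_t)$. Then $\|g_s-g_t\|_1\lesssim L\eta|t-s|$. Fix an integer $\tau\ge1/(1-\beta)$ and put $t'=\max\{1,t-\tau+1\}$. Decompose
$$M_t=g_{t'}+\zeta+E,$$
where $\zeta$ is the weighted noise from steps $t',\dots,t$. This $\zeta$ is independent of $g_{t'}$ and meets the hypothesis above. By (2), $\mathbb E\|E\|_1\lesssim L\eta\tau+\beta^\tau\sigma\sqrt\kappa$. Moreover,
$$\langle g_t,\mathcal U(M_t)\rangle\ge N(M_t)-N(M_t-g_t)\ge N(g_{t'}+\zeta)-N(\zeta)-2N(E)-N(g_t-g_{t'}).$$
Insert this into $f(W_{t+1})\le f(W_t)-\eta\langle g_t,\mathcal U(M_t)\rangle+CL\eta^2$. Taking expectations, using (11), and summing yields
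$$\frac1T\sum_{t\le T}\mathbb E|g_t|_K\lesssim\frac\Delta{\eta T}+L\eta\tau+\sigma\sqrt{\frac\chi b}+\beta^\tau\sigma\sqrt\kappa.$$
Take $\tau=1$ if $\beta=0$, and $\tau\asymp\ell/(1-\beta)$ otherwise. With suitable constants, the choices
$$\eta\asymp\frac\epsilon{L\tau},\qquad T\asymp\frac{\tau L\Delta}{\epsilon^2},\qquad b\asymp\frac{\chi\sigma^2}{\epsilon^2}$$
make the average at most $\epsilon/2$. Markov's inequality finishes the proof. ∎

Theorems 5 and 6 rely on two lemmas.

**Lemma 9 (Masking for blocks).** *A block geometry satisfies (4) with $a=\sum_j|P_jy|^2/|P_jx|$, where $0/0=0$. The cropped geometry satisfies it with $a$ equal to the mean of $|\hat y|^2/|\hat x|$.*

*Suppose some block straddles a real subspace $\mathcal V$, meaning that $P_j\mathcal V\ne0$ and $P_j\mathcal V^\perp\ne0$. Then the sum defining $a$ is finite for some unit vectors $x_0\in\mathcal V$ and $y_0\in\mathcal V^\perp$.*

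**Proof.** By (8) and the parallelogram law,
$$\|P[x+ity]\|_1\le2\sqrt{|Px|^2+t^2|Py|^2}\le2|Px|+t^2|Py|^2/|Px|.$$
The same computation applies at each frequency of the cropped geometry.

For the last claim, let $P^0$ be the sum of the blocks that annihilate $\mathcal V$. It is real, because conjugation permutes these blocks. Its range lies in $\mathcal V^\perp$, and the inclusion is proper because some block straddles. Choose $y_0\in\mathcal V^\perp\cap\ker P^0$, and choose $x_0\in\mathcal V$ outside the kernels of the remaining blocks. ∎

**Lemma 10 (Low-pass covariances are nearly diagonal).** *Let $\omega(t)=\min\{1,|t|\}$. Uniformly over low-pass covariances,*
$$K\asymp\sum_{p,q}\mu_{pq}\,e_{pq}e_{pq}^\top,\qquad\mu_{pq}=\int\omega(\theta_1)^{2p}\omega(\theta_2)^{2q}\varphi(\theta)\,d\theta.$$

**Proof.** The vector $e_p$ is orthogonal to all polynomials of degree below $p$. Hence $\hat e_p(t)=c_pt^p+O(t^{p+1})$ with $c_p\ne0$, and $|\hat e_p(t)|\lesssim\omega(t)^p$. Since $y^\top Ky=\int|\hat y|^2\varphi$, Cauchy–Schwarz gives the upper bound.

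For the lower bound, consider the Gram matrix in $L^2[1/2,1]$ of the functions $s\mapsto\hat e_p(st)/\omega(t)^p$. It is continuous and positive definite for $t\ne0$. As $t\to0^\pm$, it tends to the Gram matrix of the independent functions $c_p(\pm s)^p$. As $|t|\to\infty$, it tends to $I/2$. Its least eigenvalue is therefore bounded below.

Taking tensor products, for $y=\sum y_{pq}e_{pq}$ and $\theta_1\theta_2\ne0$,
$$\sum_{p,q}y_{pq}^2\,\omega(\theta_1)^{2p}\omega(\theta_2)^{2q}\lesssim\int_{[1/2,1]^2}|\hat y(s_1\theta_1,s_2\theta_2)|^2\,ds.$$
Multiply by $\varphi(\theta)$, use $\varphi(\theta)\le\varphi(s_1\theta_1,s_2\theta_2)$ on the right, and integrate over $\theta$. A change of variables gives $\sum y_{pq}^2\mu_{pq}\lesssim y^\top Ky$. ∎

**Proof (Theorem 5).** All upper bounds of $\kappa$ come from Theorem 4. A block geometry has overhead at least $1$, by Lemma 9 and Proposition 1 with $x=y$ a bottom unit eigenvector of $K$.

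*Rough images.* Before normalization, the covariance is $n\Pi+h^\alpha(H+o(1))$ with $H_{uv}=-|u-v|^\alpha$. For $0<\alpha<2$, this matrix $H$ is positive definite on $\mathbf 1^\perp$ (Schoenberg, 1937). After normalization,
$$K=\gamma\Pi+O(1),\qquad K\asymp\kappa\Pi+\Pi^\perp,\qquad\gamma\asymp\kappa\asymp h^{-\alpha}.\tag{12}$$
Theorem 3 gives the first four entries.

Now let $K$ be any mean-dominated covariance. If $\Pi$ is a block, as in Muon-C and Muon-L, then $D\asymp K$ and $\chi\lesssim1$. Otherwise some block straddles $\operatorname{span}\mathbf 1$. Take $x=c\sqrt\kappa\,x_0$ and $y\propto y_0$ in Lemma 9. Then $|y|\asymp1$ and $a\lesssim\kappa^{-1/2}$, so the overhead is at least $\kappa$.

*Smooth images, upper bounds.* The spectral density is Gaussian, so Lemma 10 gives
$$K\asymp\kappa\sum_{p,q}h^{2(p+q)}e_{pq}e_{pq}^\top,\qquad\kappa\asymp h^{-4(k-1)}.\tag{13}$$
Thus $\chi\lesssim1$ for Muon-L.

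Group the Fourier vectors by which of their two indices vanish, and group the $e_{pq}$ likewise. Corresponding groups span the same subspace. On a group with $j$ nonzero indices, the eigenvalues of the right side of (13) lie between $\kappa h^{2j(k-1)}$ and $\kappa h^{2j}$. Hence Muon-C has
$$\chi\lesssim h^{-4(k-2)}\asymp h^4\kappa\asymp\kappa^{(k-2)/(k-1)}.$$

*Smooth images, lower bounds.* Let $x^0_u=e^{-h(u_1+u_2)}$ and $x=c\sqrt\kappa\,x^0$. Taylor expansion gives $\langle e_{pq},x^0\rangle=O(h^{p+q})$, so $x^\top K^{-1}x\le1$ for small $c$. Let $y$ be supported on the corner $v=(k-1,k-1)$, with $y^\top K^{-1}y=1$. The entries of $e_{k-1}$ are proportional to signed binomial coefficients and do not vanish, so $|y|\asymp1$.

Lemma 9 gives $a\lesssim\kappa^{-1/2}$ for unfolded Muon and Muon-S. Next,
$$\hat x^0(\theta)=\prod_{j=1,2}\frac{1-e^{-k(h+i\theta_j)}}{1-e^{-(h+i\theta_j)}}.$$
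The mean of $1/|\hat x^0|$ is $O(\log^2(1/h))$, and $|\hat x^0|\gtrsim h^2$ everywhere. Thus $a\lesssim\kappa^{-1/2}\log^2\kappa$ for the cropped geometry, and $a\lesssim h^{-2}\kappa^{-1/2}$ for Muon-C.

For the exact geometry, let $\mathsf P$ be the Poisson kernel of radius $e^{-h}$, so that $\mathsf P\ge\tanh(h/2)$. The density
$$\mathsf P(\theta_1)\mathsf P(\theta_2)+2t\sin\langle v,\theta\rangle$$
defines a probability measure $\mu$ on the normalized torus whenever $|t|\le t_0:=\frac12\tanh^2(h/2)$. Its moments $\int e^{i\langle u,\theta\rangle}d\mu$, for $u\in\Omega$, form the vector $z=x^0+it\mathbf 1_{\{v\}}$. Thus $z^*w=\int\hat w\,d\mu$, and (9) gives $N([z])=2$ on this range of $t$.

For $|t|>t_0$, the increase in $N([z])$ is $O(|t|)=O(t^2/t_0)$. Rescaling gives $a\lesssim h^{-2}\kappa^{-1/2}$. Proposition 1 now yields the remaining entries. ∎

**Proof (Theorem 6).** By Lemma 10, Muon-L has $\chi\lesssim1$ on every low-pass covariance, and Theorem 4 applies.

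For the converse, consider the subspaces $\operatorname{span}\{e_{pq}:p\le j\}$ and $\operatorname{span}\{e_{pq}:q\le j\}$ for $0\le j\le k-2$. If no block straddles any of them, each block is a single Legendre line, and the geometry is Muon-L. Otherwise, after possibly exchanging the coordinates, a block straddles $\mathcal V=\operatorname{span}\{e_{pq}:p\le j\}$. Take the low-pass density
$$\varphi\propto h^{-1}\mathbf 1_{[-h,h]\times[-1,1]}+h^{2j+2}\mathbf 1_{[-1,1]^2}.$$
After normalization, Lemma 10 gives $\mu_{pq}\asymp1+h^{2(p-j-1)}$. Hence $\kappa\asymp h^{-2(j+1)}$, with $\mu_{pq}\gtrsim h^{-2}$ on $\mathcal V$ and $\mu_{pq}\asymp1$ on $\mathcal V^\perp$.

Taking $x=cx_0/h$ and $y\propto y_0$ in Lemma 9 gives a masking pair with $|y|\asymp1$ and $a\lesssim h$. By Proposition 1, the overhead is at least $h^{-2}\gtrsim\kappa^{1/(k-1)}$. ∎

**Proof (Theorem 7).** *Part 1.* Write $W_t-W^\star=X_t+Y_t$ with $X_t=\Pi(W_t-W^\star)$. Because $\Pi$ is a block and polarization ignores scale, each component follows a recursion
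$$Z^+=Z-\eta\,\mathcal U(HZ+e),$$
with $H\asymp I$ on the relevant subspace. By (12), the two cases are:

- for $X_t$, $H=I$ and $\|e\|_F\lesssim\|X_t+Y_t\|_F/\kappa+\sigma/\sqrt\kappa$;
- for $Y_t$, $H=\Pi^\perp K\Pi^\perp$ and $\|e\|_F\lesssim\|X_t\|_F+\sigma$.

Let $\|Z\|_H^2=\langle Z,HZ\rangle$. Since $\langle HZ,\mathcal U(HZ+e)\rangle\ge N(HZ)-2N(e)$,
$$\|Z^+\|_H^2\le\|Z\|_H^2-2\eta\bigl(c_0\|Z\|_H-C_0\|e\|_F-C_0\eta\bigr).$$
Distinguish whether $c_0\|Z\|_H\ge2C_0(\|e\|_F+\eta)$. This gives $\|Z^+\|_H\le\max\{\|Z\|_H-c\eta,\ C(\|e\|_F+\eta)\}$. For the corresponding norms $x_t$ of $X_t$ and $y_t$ of $Y_t$, we obtain
$$x_{t+1}\le\max\bigl\{x_t-c\eta_t,\ C\bigl(\eta_t+(x_t+y_t)/\kappa+\sigma/\sqrt\kappa\bigr)\bigr\},$$
$$y_{t+1}\le\max\{y_t-c\eta_t,\ C(\eta_t+x_t+\sigma)\}.$$
We may assume $c\le1\le C$ and $x_1,y_1\le C$. Put $A_1=4C$, $A_2=2C(1+A_1)$, and $\rho=1-c/A_2\ge1/2$. When $\kappa\ge(A_1+A_2)^2$, induction gives
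$$x_t\le A_1(\eta_t+\sigma/\sqrt\kappa),\qquad y_t\le A_2(\eta_t+\sigma).$$
The claim follows from $f(W_t)\lesssim\kappa x_t^2+y_t^2$.

*Part 2.* Let $W^\star=[iy]$, with $y_u\propto u_1-(k-1)/2$ and $\|W^\star\|_F=1$. Let $\xi_t=c\sigma\sqrt\kappa\,Z_t[\mathbf 1]$, with $Z_t$ uniform on $[-1,1]$. This noise is admissible by (12).

Let $\tilde u$ be the reflection of $u$ through the center of $\Omega$, and let $\Lambda=\operatorname{diag}(1,-1)$. The maps $M_u\mapsto JM_uJ^{-1}$ and $M_u\mapsto\Lambda M_{\tilde u}\Lambda$ preserve $N$ and the Frobenius norm, so they commute with the least-norm oracle. They also commute with $K$, and they fix $W^\star$ and the noise. All momenta and updates therefore lie in the common fixed space $\{[z]:z_{\tilde u}=\bar z_u\}$.

In particular, $M_t=[z]$ with $z=s_t\mathbf 1+v_t$, where $s_t$ is real and $v_t\perp\mathbf 1$. By (12) and $\eta_s\le1$, we have $|v_t|\lesssim T$. Put $U_t=\mathcal U(M_t)$. By frequency symmetry, $\omega\mapsto\langle U_t,[e^{i\omega u_1}z]\rangle$ is maximized at zero. Differentiating gives
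$$s_t\langle U_t,[iu_1]\rangle=-\langle U_t,[iu_1v_t]\rangle.$$
The fixed space is orthogonal to $[i\mathbf 1]$, so $|\langle U_t,W^\star\rangle|\le C_1T/|s_t|$.

If $|s_t|\ge2C_1T^2$ for all $t\le T$, then $|\langle W_t,W^\star\rangle|\le1/2$ and $f(W_t)\ge1/8$ throughout. Given the past, $s_t$ is uniform on an interval of length $\gtrsim\sigma\sqrt\kappa/T$, by (2). A union bound gives the stated probability. ∎

**Proof (Proposition 8).** Let $\Pi_1$ project onto constants in one coordinate. The one-dimensional form of (12) gives
$$K\asymp(h^{-1}\Pi_1+\Pi_1^\perp)^{\otimes2}.$$
The right side is diagonal in the Fourier basis. Hence Muon-C has $\chi\lesssim1$, and $|g|_K\asymp\|g\|_1$. Convexity gives $0\le\Gamma(g)\le r(h)\le\Gamma(2g)$, where $\Gamma$ is formed with $\zeta=\xi$. Part 1 follows from (11).

Now write $\xi=h^{-1}\zeta_0+h^{-1/2}\zeta_1+\zeta_2$. Here $\zeta_0$ is constant, $\zeta_1$ is a sum of mean-zero functions of $u_1$ and of $u_2$, and $\zeta_2$ is orthogonal to both subspaces. The covariance of $(\zeta_0,\zeta_1,\zeta_2)$ is $\asymp I$, so its density is dominated by a fixed integrable function. By symmetry, $\Gamma(2g)$ is the expectation of
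$$\tfrac12N(\xi+2g)+\tfrac12N(\xi-2g)-N(\xi).$$
This quantity is bounded, nonnegative, and at most $\langle g,U^+-U^-\rangle$, where $U^\pm=\mathcal U(\xi\pm2g)$. By dominated convergence, it suffices to show that $\langle g,U^+\rangle$ and $\langle g,U^-\rangle$ have the same limit for almost every fixed $(\zeta_0,\zeta_1,\zeta_2)$.

In part 2, the matrices polarized at $\zeta_0$ almost surely have full row rank, apart from a null set of frequencies in the cropped case. Thus $N$ is differentiable at $\zeta_0$, and both $U^\pm$ tend to $\nabla N(\zeta_0)$.

In part 3, assume without loss of generality that $\zeta_0>0$, and put $m_{pq}=\sum_u(u_1-1)^p(u_2-1)^qU_u$. Comparing objective values shows that every limit point of $U^\pm$ lies in the face
$$\{U:\|U\|_{\rm conv}\le1,\ m_{00}=1\}$$
and maximizes $\langle\zeta_1,U\rangle$ there. On this face,
$$|A_U(t,0)|=|1-m_{20}(1-\cos t)-im_{10}\sin t|.$$
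This is at most one for all $t$ exactly when $m_{10}^2\le m_{20}\le1$. The same holds for $(m_{01},m_{02})$, and product kernels realize any two such pairs.

Up to a constant, $\langle\zeta_1,U\rangle$ is a generic linear function of these two pairs. It therefore determines both uniquely, at extreme points, where $m_{20}=m_{10}^2$ and $m_{02}=m_{01}^2$. Then
$$|A_U(\theta)|^2=1-2(m_{11}-m_{10}m_{01})\theta_1\theta_2+O(|\theta|^4),$$
and feasibility forces $m_{11}=m_{10}m_{01}$. Thus $\langle y,U\rangle=m_{11}$ is the same at all limit points. ∎
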